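# Sharp Robustness Bounds for Bounded-Rational Control via Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded-rational controller draws its input from a Gibbs measure, which makes it differentially private with respect to its state estimate. Pacelli and Majumdar used this fact to bound the cost of estimation error by $\beta^{-1}e^DM$. Here $\beta$ is the inverse temperature, $D$ is the information used by the controller, and $M$ is an offline exponential moment of the error. They left the tightness of the bound open. This paper determines what replaces it. For one step, we find the pointwise smallest valid bound. For many steps, the worst case in terms of the same data is $\beta^{-1}\big(D+(\frac12+o(1))\log^2M/\log\log M\big)$ when $D\ge1$, and we find the leading term at every horizon. For bounded errors, we compute the worst case exactly. We also give an offline bound that vanishes with the error and needs no uniform Lipschitz constant.

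## I. Introduction

Controllers are usually designed with access to the true state and then deployed with an estimate of it. Outside of special cases such as linear-quadratic-Gaussian control, this substitution needs a guarantee. The most convenient guarantees use only *offline* data, collected while the controller sees the true state and the estimator runs passively beside it.

Pacelli and Majumdar [1] gave such a guarantee for *bounded-rational* controllers, which trade expected cost against relative entropy from an open-loop prior. Let $\Delta\mathbb J$ be the increase in expected cost caused by the estimator, and let $\epsilon_t$ be the estimation error at time $t$, scaled to be a privacy level. Their multi-step theorem reads

$$\beta\,\Delta\mathbb J\le e^DM,\qquad M:=\mathbb E^{\rm off}\Big[\exp\sum_t\epsilon_t\Big].\tag{1}$$

The right side is exponential in both the information and the accumulated error. It is at least one even for a perfect estimator.

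**Statement of Contributions.** We replace (1) and its single-step version by optimal bounds, which answers the tightness question of [1].

- Theorem 1 gives the smallest integrand for which the single-step bound holds. It is at most the logarithm of the integrand in [1].
- Theorem 2 uses only $D$ and $M$. The two enter additively, and the dependence on $M$ falls to $(\frac12+o(1))\log^2M/\log\log M$ regardless of the horizon. The constant $\frac12$ is optimal.
- Theorem 3 gives the exact worst case for every horizon, information budget, and sequence of error bounds.
- Theorem 4 gives an unconditional offline bound when the Lipschitz constant is unbounded over the inputs.

The upper bounds allow unbounded costs, stochastic dynamics, and estimators with memory. The lower bounds use finitely many states, deterministic dynamics, and memoryless estimators.

## II. Related Work

### A. Differential Privacy of the Exponential Mechanism

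The Gibbs controller is an exponential mechanism [2]. Durfee and Rogers [3] observed that such mechanisms have *bounded range*, a refinement of differential privacy. Dong, Durfee, and Rogers [4] reduced their composition to two-point mechanisms, gave a recursion for the optimal adaptive privacy parameters, and found the largest one-step relative entropy; see also [5]. Proposition 1 below is due to these works, and the recursion in Theorem 3 applies their reduction to a different convex function.

Composition with adaptively chosen privacy levels is studied in [6]. In Theorem 2 the levels are also random, but all we know about them is one exponential moment under one of the two laws.

### B. Bounded Rationality and Robustness to Estimation Error

Entropy-regularized policies are robust to certain perturbations of the reward and dynamics [7, 8]. For perturbed observations, Zhang et al. [9] bound the loss of a policy using its total-variation sensitivity and the largest reward. Bozkurt et al. [10] bound the suboptimality of unregularized certainty-equivalent policies using the estimation error conditional on the history. Pacelli and Theodorou [11] use the Gibbs variational principle to bound the cost of sensor-based controllers from below. These results concern other controllers or use other data. We know of no earlier determination of the optimal form of (1).

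### C. Optimal Control as Inference

It is standard that the suboptimality of a policy in the *regularized* objective is a relative entropy [12]. Zhao et al. [13] bound this suboptimality quadratically in the error of the reward or value estimate.

The standard identity readily gives $\beta\Delta\mathbb J\le D+K$, where $K$ is the relative entropy of the online law from the offline law. We do not claim that inequality as new. It leaves two difficulties: $D$ does not vanish with the error, and $K$ is an online expectation. Our theorems address both.

## III. Notation

We largely follow [1]. Random variables are uppercase, mechanisms (transition kernels) are in script, and $\mathbb D[\cdot\|\cdot]$ is relative entropy. Spaces are standard Borel, and all maps are assumed measurable. We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, and $\operatorname{logit}p=\log\frac p{1-p}$. The relative entropy of two Bernoulli laws is $\operatorname{kl}(p\|r)$.

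For $s>0$ and $z>(1-s)_+$, set

$$j(i):=e^{-i}-1+i,\qquad f_s(z):=(z-1+s)\log\frac{z-1+s}{s}-(z-1).$$

Up to a change of variables, these form the conjugate pair in Bennett's inequality [14]. We also use the Donsker–Varadhan inequality [14]: $\mathbb E_Q[g]\le\mathbb D[Q\|P]+\log\mathbb E_P[e^g]$ for $g\ge0$.

## IV. Robust Single-Step Decisions

### A. Problem Statement

The state $X$ takes values in a pseudometric space $(\mathbf X,\rho)$, and input $u$ costs $H(x,u)\in[0,\infty)$. Given a prior $\mathcal U^\perp$ and $\beta>0$, the controller and its free energy are

$$\mathcal U^\beta(x)\{du\}=e^{\beta(F(x)-H(x,u))}\,\mathcal U^\perp\{du\},\qquad F(x)=-\frac1\beta\log\int e^{-\beta H(x,u)}\,\mathcal U^\perp\{du\}.\tag{2}$$

We assume $\mathbb E[F(X)]<\infty$. Offline, the input is drawn from $\mathcal U^\beta(X)$. Online, it is drawn from $\mathcal U^\beta(\hat X)$ for an estimate $\hat X$. The gap $\Delta\mathbb J$ is the online expected cost minus the offline one.

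Suppose $H(\cdot,u)$ is $l$-Lipschitz for every $u$. Write $D(x):=\mathbb D[\mathcal U^\beta(x)\|\mathcal U^\perp]$ and $\rho_\beta:=2\beta l\rho$. Theorem 1 of [1] is the bound

$$\Delta\mathbb J\le\beta^{-1}\,\mathbb E\big[\exp\big(D(X)+\rho_\beta(X,\hat X)\big)\big].\tag{3}$$

**Remark 1.** When only some inputs are $l$-Lipschitz, [1] conditions on drawing one of them and attaches a failure probability to (3). Restricting the controller to those inputs amounts to conditioning the prior on them, so the restricted controller is covered here. Theorem 4 treats the unrestricted one.

### B. Differential Privacy

Given $\epsilon\ge0$, let $N_p:=1+p(e^\epsilon-1)$. Define $\kappa(0):=0$ and

$$\kappa(\epsilon):=\frac{\epsilon}{1-e^{-\epsilon}}-1-\log\frac{\epsilon}{1-e^{-\epsilon}}.$$

**Proposition 1** (Bounded Range [3–5]). Let $\epsilon\ge\rho_\beta(x,\hat x)$ and $U\sim\mathcal U^\beta(x)$. Let $\Lambda$ be the density of $\mathcal U^\beta(\hat x)$ with respect to $\mathcal U^\beta(x)$, evaluated at $U$. There is a $p\in[0,1]$ such that $1/N_p\le\Lambda\le e^\epsilon/N_p$ and, for every convex $w$,

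$$\mathbb E[w(\Lambda)]\le p\,w(e^\epsilon/N_p)+(1-p)\,w(1/N_p).\tag{4}$$

For $w=f_1$, the maximum of the right side over $p$ is $\kappa(\epsilon)$. Moreover, $\kappa(\epsilon)\le\min\{\epsilon,\epsilon^2/8\}$.

*Proof.* See Appendix I.

### C. The Optimal Robustness Bound

For $d,\epsilon\ge0$, define

$$\psi(d,\epsilon):=\sup\ (q-p)(\operatorname{logit}r-\operatorname{logit}p),$$

where the supremum is over $0<p\le r<1$ with $\operatorname{kl}(p\|r)=d$, and $\operatorname{logit}q=\operatorname{logit}p+\epsilon$.

**Theorem 1.** Every problem as above satisfies

$$\Delta\mathbb J\le\beta^{-1}\,\mathbb E\big[\psi\big(D(X),\rho_\beta(X,\hat X)\big)\big].\tag{5}$$

Any function that can replace $\psi$ in (5) for all problems is at least $\psi$ everywhere. Furthermore,

$$\psi(d,\epsilon)\le\kappa(\epsilon)+\min\Big\{d,\ (1-e^{-\epsilon})d+2\sqrt{e^{-\epsilon}d\,\kappa(\epsilon)}\Big\}.\tag{6}$$

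*Proof.* See Appendix III.

In particular $\psi(d,\epsilon)\le d+\epsilon$, so the exponential in (3) can be deleted. Also, $\psi(d,\epsilon)=O(\epsilon)$ for fixed $d$.

## V. The Multi-Step Problem

Consider a horizon $T$, dynamics $X_{t+1}\sim\mathcal F_t(X_t,U_t)$, nonnegative costs $c_0,\dots,c_T$, and priors $\mathcal U_t^\perp$. Set $V_T=c_T$ and

$$H_t(x,u)=c_t(x,u)+\mathbb E[V_{t+1}(\mathcal F_t(x,u))].$$

Let $\mathcal U^\beta_t$ and $V_t$ be the controller and free energy that (2) assigns to $H_t$ and $\mathcal U_t^\perp$. We assume that each $H_t$ is finite and that $\mathbb E[V_0(X_0)]<\infty$. Reference [1] also identifies $V_t$ with the free energy, although its displayed recursion omits the entropy term. The free energy is the choice that solves the entropy-constrained problem.

The estimate $\hat X_t$ is drawn from an arbitrary kernel of $(X_{0:t},\hat X_{0:t-1},U_{0:t-1})$. Drawing $U_t$ from $\mathcal U_t^\beta(X_t)$ defines the offline law $P^{\rm off}$ of all these variables. Drawing it from $\mathcal U^\beta_t(\hat X_t)$ defines $P^{\rm on}$. Sums over $t$ run from $0$ to $T-1$. Put

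$$I_t:=\log\frac{d\,\mathcal U^\beta_t(X_t)}{d\,\mathcal U_t^\perp}(U_t),\quad I:=\sum_tI_t,\quad D:=\mathbb E^{\rm off}[I],\quad K:=\mathbb D[P^{\rm on}\|P^{\rm off}].$$

Thus $D$ is the relative entropy of the offline trajectory from the prior trajectory, as in (1).

**Proposition 2.** If $K<\infty$, then $\beta\Delta\mathbb J=\mathbb E^{\rm off}[I]-\mathbb E^{\rm on}[I]\le D+K$.

*Proof.* See Appendix I.

Call a problem *Lipschitz* if $H_t(\cdot,u)$ is $l_t$-Lipschitz for all $t$ and $u$. In that case, set $\epsilon_t:=2\beta l_t\rho(X_t,\hat X_t)$ and define $M$ by (1).

**Theorem 2.** Consider a Lipschitz problem with $M\le e^m<\infty$. For all $b\in[0,m]$ and $\tau>1$,

$$\beta\Delta\mathbb J\le D+T\log\Big(1+\frac{e^m-1}T\Big),\tag{7}$$

$$\beta\Delta\mathbb J\le D+1+T(m-b)+\frac{b^2+2b\tau+2\tau^2}{2\log\tau}.\tag{8}$$

Let $T_*:=T\wedge(m/\log m)$. Over all Lipschitz problems with horizon $T$, $D\le d$, and $M\le e^m$,

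$$\sup\beta\Delta\mathbb J=d+(1+o(1))\Big(T_*m-\tfrac12T_*^2\log m\Big)\tag{9}$$

as $m\to\infty$, uniformly in $T\ge1$ and $d\ge1$.

*Proof.* See Appendix III.

With $m=\log M$, the right side of (7) is at most $D+M-1$, which is always less than $e^DM$. Taking $b=m$ removes the horizon from (8). By (9), the error term grows like $Tm$ for short horizons and saturates at $m^2/(2\log m)$ once $T\ge m/\log m$.

When the errors have known bounds, the worst case can be found exactly. For convex $w$, define

$$(\mathcal B_\epsilon w)(z):=\max_{p\in[0,1]}\big\{p\,w(ze^\epsilon/N_p)+(1-p)\,w(z/N_p)\big\}.$$

**Theorem 3.** Fix $d\ge0$ and $\bar\epsilon_0,\dots,\bar\epsilon_{T-1}\ge0$. Let $\gamma:=1-e^{-\sum_t\bar\epsilon_t}$ and $\bar K:=\sum_t\kappa(\bar\epsilon_t)$. Over all Lipschitz problems with $D\le d$ and $\epsilon_t\le\bar\epsilon_t$ almost surely,

$$\sup\beta\Delta\mathbb J=\Psi(d):=\inf_{s>\gamma}\big\{sd+(\mathcal B_{\bar\epsilon_0}\cdots\mathcal B_{\bar\epsilon_{T-1}}f_s)(1)\big\}.\tag{10}$$

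For all $d$,

$$\Psi(d)\le\gamma d+\bar K+2\sqrt{(1-\gamma)d\bar K}.\tag{11}$$

Conversely, $\Psi(d)\ge\gamma d+\bar K$ if $d\ge\bar K$, and $\Psi(d)\ge\gamma d+\bar K-\log2$ if $d\ge\log2$.

*Proof.* See Appendix III.

**Remark 2.** Since $ye^{-y}\le1/e$, the last term in (11) is at most $\sqrt{d\max_t\bar\epsilon_t/(2e)}$ at every horizon.

No bound that depends only on $D$ and $M$ can vanish as $M\to1$. All the information may be spent on a rare state where the estimator fails, as in the second tree in the proof of Theorem 2. The final result therefore weights the information by the error accumulated when it is used.

It allows the Lipschitz constant $\lambda_t(u)<\infty$ of $H_t(\cdot,u)$ to be unbounded in $u$. With $\rho_t:=\rho(X_t,\hat X_t)$, set

$$\eta_t:=\beta\rho_t\lambda_t(U_t)+\log\int e^{\beta\rho_t\lambda_t(u)}\,\mathcal U^\beta_t(X_t)\{du\},$$

$$\Gamma:=\sum_t\mathbb E^{\rm off}\big[(1-e^{-\eta_0-\dots-\eta_t})\,j(I_t)\big].$$

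Then $0\le\Gamma\le D$, because $j\ge0$ and $\mathbb E^{\rm off}[j(I_t)]=\mathbb E^{\rm off}[I_t]$. In a Lipschitz problem, $\eta_t\le\epsilon_t$.

**Theorem 4.** If $K^{\rm off}:=\log\big(1+\mathbb E^{\rm off}[(e^{\sum_t\eta_t}-1)^2]\big)$ is finite, then

$$\beta\Delta\mathbb J\le\Gamma+K^{\rm off}+2\sqrt{(D-\Gamma)K^{\rm off}}.\tag{12}$$

In a Lipschitz problem, one may instead take $K^{\rm off}=\frac1{c-1}\log\mathbb E^{\rm off}\big[e^{c\sum_t\kappa(\epsilon_t)}\big]$ for any $c>1$.

*Proof.* See Appendix III.

Every term in (12) is an offline expectation, and there is no conditioning or failure probability. For a fixed controller, the bound tends to zero along any sequence of estimators with $e^{\sum_t\eta_t}\to1$ in mean square. The two choices of $K^{\rm off}$ come from standard estimates of $K$, the second in the manner of Novikov-type criteria [15]. The new part is the replacement of $D$ by $\Gamma$.

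## VI. Examples

### A. Bounded Estimation Error

**Scenario.** Take $T=100$, $d=5$, and a constant error level $\bar\epsilon$.

**Results.** The table compares bounds on $\beta\Delta\mathbb J$. The third column is what the standard identity gives when combined with [4]. The last encloses the true worst case, using Theorem 3.

| $\bar\epsilon$ | Bound (1) | $d+\bar K$ | Worst case $\Psi(d)$ |
|---|---|---|---|
| $0.001$ | $164$ | $5.000$ | $[0.475,\ 0.491]$ |
| $0.01$ | $403$ | $5.001$ | $[3.161,\ 3.258]$ |
| $0.1$ | $3.3\times10^6$ | $5.125$ | $[5.124,\ 5.136]$ |

### B. Heavy-Tailed Sensor Noise

**Scenario.** Let $\rho$ come from a norm, let $l_t=l$, and let $\hat X_t=X_t+E_t$. The noise sequence is independent of all other randomness and satisfies $\mathbb E\|E_t\|^2\le\sigma^2$. It may be correlated in time.

**Results.** Conditioning on the noise leaves $D$ unchanged and makes the errors deterministic. Averaging (11) and applying Jensen's inequality gives

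$$\Delta\mathbb J\le\min\{\beta^{-1},2Tl\sigma\}\,D+l\sigma\sqrt{2TD}+\tfrac12\beta Tl^2\sigma^2.$$

The right side of (1) is infinite if the noise has no exponential moment.

## VII. Conclusion

The cost of estimation error for a bounded-rational controller is at most linear in its information usage and polylogarithmic in the offline moment used in [1]. We have found the worst case exactly for one step and for bounded errors, and to leading order in terms of that moment.

**Future Work.** Optimality here is over all Lipschitz problems, and better bounds may hold for structured classes such as stable linear systems. We make no optimality claim for Theorem 4. The question in [1] of whether the best $\beta$ is monotone in the noise level is not addressed.

## Appendix I. Proof of the Propositions

**Lemma 1.** Let $s>0$ and $z>(1-s)_+$.

(a) For all real $i$, $(1-z)i\le s\,j(i)+f_s(z)$, with equality when $e^{-i}=(z-1+s)/s$. In particular, $f_s(z)$ is convex in $z$ and nonincreasing in $s$.

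(b) If $a\in[0,1]$, $\theta\in(0,1]$, $s=1-(1-\theta)a$, and $z\ge a$, then $f_s(z)\le f_1(z)/\theta$.

(c) For $u,v\ge0$, $\inf_{0<\theta\le1}(\theta u+v/\theta)\le v+2\sqrt{uv}$.

*Proof.* For (a), maximize the concave function $(1-z)i-sj(i)$ over $i$.

For (b), both $f_s$ and $f_1$ vanish at $1$ together with their first derivatives. For $y$ between $1$ and $z$ we have $y\ge a$, so
$$f_s''(y)=\frac1{y-(1-\theta)a}\le\frac1{\theta y}=\frac{f_1''(y)}\theta.$$

For (c), take $\theta=1$ if $u\le v$, and otherwise let $\theta\to\sqrt{v/u}$. ∎

*Proof of Proposition 1.* We have $\Lambda=e^{-G}/\mathbb E[e^{-G}]$, where $G=\beta(H(\hat x,U)-H(x,U))$ lies in $[-\epsilon/2,\epsilon/2]$. The number $e^{\epsilon/2}\mathbb E[e^{-G}]$ lies in $[1,e^\epsilon]$, so it equals some $N_p$. This gives the range of $\Lambda$. Bounding $w$ by its chord and using $\mathbb E[\Lambda]=1$ gives (4).

For $w=f_1$ and $\epsilon>0$, the right side of (4) is $\zeta(1-1/N_p)-\log N_p$, where $\zeta=\epsilon/(1-e^{-\epsilon})\in[1,e^\epsilon]$. Its maximum is $\kappa(\epsilon)$, at $N_p=\zeta$. With $\phi(v)=\log(1-p+pe^v)$, the same expression equals
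$$\epsilon\phi'(\epsilon)-\phi(\epsilon)=\int_0^\epsilon v\,\phi''(v)\,dv.$$
The last claim follows from $\phi(\epsilon)\ge0$, $\phi'\le1$, and $\phi''\le1/4$. ∎

In the multi-step setting, let $\mathscr G_t$ be generated by $(X_{0:t},\hat X_{0:t},U_{0:t-1})$. Put

$$\Lambda_t:=\frac{d\,\mathcal U_t^\beta(\hat X_t)}{d\,\mathcal U_t^\beta(X_t)}(U_t)>0,\qquad L_t:=\prod_{k<t}\Lambda_k.$$

The two laws differ only in their input kernels. Hence $dP^{\rm on}/dP^{\rm off}=L_T$, and the density on $\mathscr G_t$ is $L_t$. By the chain rule,

$$K=\sum_t\mathbb E^{\rm on}\,\mathbb D[\mathcal U^\beta_t(\hat X_t)\|\mathcal U^\beta_t(X_t)]=\sum_t\mathbb E^{\rm off}[L_tf_1(\Lambda_t)].\tag{13}$$

Also $\mathbb E^{\rm off}[e^{-I_t}\mid\mathscr G_t]=1$. Therefore $\mathbb E^{\rm off}[e^{-I}]=1$ and $\mathbb E^{\rm off}[j(I)]=D$.

*Proof of Proposition 2.* Let $\mathbb E$ denote either expectation. By (2), $I_t=\beta V_t(X_t)-\beta H_t(X_t,U_t)\le\beta V_t(X_t)$. The Donsker–Varadhan inequality gives $\mathbb E[(-I_t)_+]\le K+\log2$. So if $V_t(X_t)$ is integrable, then so is $I_t$, and

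$$\mathbb E[c_t(X_t,U_t)]+\mathbb E[V_{t+1}(X_{t+1})]=\mathbb E[V_t(X_t)]-\beta^{-1}\mathbb E[I_t].$$

By induction, all these terms are finite. Summing shows that the total cost is $\mathbb E[V_0(X_0)]-\beta^{-1}\mathbb E[I]$, which proves the identity. Whenever $s>0$ and $L_T>1-s$ almost surely, Lemma 1(a) now gives

$$\beta\Delta\mathbb J=\mathbb E^{\rm off}[(1-L_T)I]\le sD+\mathbb E^{\rm off}[f_s(L_T)].\tag{14}$$

Take $s=1$. ∎

## Appendix II. Construction of Worst-Case Problems

A *tree* is a triple $(p,q,r)$ of strictly positive laws on $\{0,1\}^T$ such that, at each node $h$ (a string of length less than $T$),

$$\epsilon(h):=\operatorname{logit}q(1|h)-\operatorname{logit}p(1|h)\ge0.$$

Its *information* is $\mathbb D[p\|r]$. Its *moment* is the $p$-expectation of $\exp\sum\epsilon(h)$, where the sum is along the path. Its *gap* is

$$\sum_\omega\big(p(\omega)-q(\omega)\big)\log\frac{p(\omega)}{r(\omega)}=\mathbb D[p\|r]+\mathbb D[q\|p]-\mathbb D[q\|r].\tag{15}$$

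A *forest* is a finite collection of trees with probability weights. Its information, moment, and gap are the weighted averages.

**Lemma 2.** For every forest and all $\beta,l_0,\dots,l_{T-1}>0$, there is a Lipschitz problem whose $D$, $M$, and $\beta\Delta\mathbb J$ equal the information, moment, and gap of the forest. Its state $X_t$ is a node of depth $t$, and $\epsilon_t=\epsilon(X_t)$.

*Proof.* The states are the nodes and leaves of the trees, together with a copy $h'$ of each node $h$. The initial state is a root, drawn according to the weights. The estimator maps $h$ to $h'$. Inputs lie in $[0,1]$, and all priors are uniform.

For a node $h$ of depth $t$, let $a=a(h,u)$ be $1$ if $u<r(1|h)$ and $0$ otherwise. At time $t$, the state $h$ moves to its child $ha$. All states other than nodes of depth $t$ move to a fixed node or leaf of depth $t+1$. With $C_t=(T-t)C$, define

$$H_t(h,u)=C_t-\frac1\beta\log\frac{p(a|h)}{r(a|h)},\qquad H_t(h',u)=H_t(h,u)-\frac{\epsilon(h)}\beta\Big(a-\frac12\Big),$$

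and let $H_t=C_t$ at all remaining states. Set $c_t=H_t-C_{t+1}$ and $c_T=0$. These costs are nonnegative for large $C$. The free energy of $H_t$ at a node of depth $t$ is $C_t$, so backward induction shows that the $H_t$ are the Hamiltonians of this problem.

Let $\rho(h,h')=\epsilon(h)/(2\beta l_t)$ for $h$ of depth $t$, and give all other pairs of distinct states one common, large distance. This is a pseudometric for which $H_t(\cdot,u)$ is $l_t$-Lipschitz.

The bit $a$ has law $p(\cdot|h)$ offline and $q(\cdot|h)$ online, and $I_t=\log(p(a|h)/r(a|h))$. Proposition 2 finishes the proof. ∎

If $s>0$ and $r=(q-(1-s)p)/s$ is strictly positive, then equality holds in Lemma 1(a) at every leaf. For this choice of $r$,

$$\text{gap}=s\,\mathbb D[p\|r]+\mathbb E_p[f_s(q/p)].\tag{16}$$

## Appendix III. Proof of the Robustness Theorems

### A. Theorem 1

Condition on $(X,\hat X)=(x,\hat x)$. Let $d=D(x)$ and $\epsilon=\rho_\beta(x,\hat x)$, and let $g$ be $\beta$ times the conditional gap. Take $p$ from Proposition 1. If $d=0$, $\epsilon=0$, or $p\in\{0,1\}$, then $I=0$ or $\Lambda=1$ almost surely, so $g=0\le\psi(d,\epsilon)$.

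Otherwise, let $q=pe^\epsilon/N_p$, and choose $r\in(p,1)$ with $\operatorname{kl}(p\|r)=d$. Put $s=(q-p)/(r-p)>0$. Then

$$sr=q-(1-s)p,\qquad s(1-r)=(1-q)-(1-s)(1-p).$$

The second identity shows that $\Lambda\ge1/N_p=(1-q)/(1-p)>1-s$. By (14), (4), and (16),

$$g\le sd+p\,f_s\Big(\frac qp\Big)+(1-p)f_s\Big(\frac{1-q}{1-p}\Big)=(q-p)(\operatorname{logit}r-\operatorname{logit}p)\le\psi(d,\epsilon).$$

Averaging gives (5).

Conversely, each triple in the definition of $\psi(d,\epsilon)$ is a tree of depth one. Lemma 2 realizes it with deterministic $X$ and $\hat X$, information $d$, and error $\epsilon$. This proves minimality.

Finally, apply (14) and Lemma 1(b) to these problems with $a=e^{-\epsilon}$. For every $\theta\in(0,1]$,

$$\psi(d,\epsilon)\le(1-e^{-\epsilon})d+\theta e^{-\epsilon}d+\kappa(\epsilon)/\theta.$$

The choice $\theta=1$ and Lemma 1(c) give the two parts of (6). ∎

### B. Theorem 2

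Let $\xi_t:=\epsilon_t-\log\Lambda_t\ge0$ be the unused part of the privacy level at time $t$. The proof rests on two facts. First, $M$ is the online exponential moment of $\sum_t\xi_t$. Second, every step with a large error leaves a logarithmic amount unused, even after truncation. We begin with the second.

**Lemma 3.** For $\tau>1$,
$$\mathbb E^{\rm on}[\xi_t\wedge\tau\mid\mathscr G_t]\ge\frac{\log\tau}\tau\,(\epsilon_t\wedge\tau).$$

*Proof.* Condition on $\mathscr G_t$ and drop the index. We may assume $\sigma:=\epsilon\wedge\tau>0$. By Proposition 1, $\xi\in[\alpha,\alpha+\epsilon]$ with $\alpha=\log N_p\ge0$. Also $\mathbb E^{\rm on}[e^\xi]=e^\epsilon$. If $\alpha\ge\sigma\log\tau/\tau$, the claim is immediate. Otherwise write $\alpha=v\sigma$ and $y=v\tau$, so that $y<\log\tau$ and $v<1$.

The variable $\xi\wedge\sigma$ is a concave function of $e^\xi$, with endpoint values $\alpha$ and $\sigma$. Bounding it below by its chord gives

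$$\mathbb E^{\rm on}[\xi\wedge\sigma]\ge\sigma-(\sigma-\alpha)\frac{1-e^{-\alpha}}{1-e^{-\epsilon}}.$$

The function $x\mapsto(1-e^{-vx})/(1-e^{-x})$ is nondecreasing. This is trivial for $v=0$. For $v>0$, its logarithmic derivative is $\frac1x\big(\frac{vx}{e^{vx}-1}-\frac x{e^x-1}\big)\ge0$. Since $\sigma\le\epsilon$ and $\sigma\le\tau$, we obtain

$$\mathbb E^{\rm on}[\xi\wedge\tau]\ge\frac\sigma\tau\Big(\tau-\frac{(\tau-y)(1-e^{-y})}{1-e^{-\tau}}\Big).$$

Now $(\tau-y)e^{-y}\ge1+\log(\tau-y)-y$, and $\tau-y\ge(1-1/e)\tau\ge e^{-1/2}\tau$. Therefore

$$(\tau-y)(1-e^{-y})\le\tau-\log\tau-\tfrac12\le(\tau-\log\tau)(1-e^{-\tau}),$$

where the last step uses $\tau e^{-\tau}\le1/e$. Substituting proves the lemma. ∎

*Proof of (7).* Let $S_t=\sum_{k<t}\xi_k$. Changing measure gives $\mathbb E^{\rm on}[e^{S_T}]=M$. Since $\mathbb E^{\rm on}[e^{\xi_t}\mid\mathscr G_t]=e^{\epsilon_t}$, telescoping yields

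$$\sum_t\mathbb E^{\rm on}\big[e^{S_t}(e^{\epsilon_t}-1)\big]=M-1.\tag{17}$$

By (13) and Proposition 1, $K\le\sum_t\mathbb E^{\rm on}[\epsilon_t]$. As $S_t\ge0$, (17) gives $\sum_t\mathbb E^{\rm on}[e^{\epsilon_t}]\le T+e^m-1$. By Jensen's inequality, $\sum_t\mathbb E^{\rm on}[\epsilon_t]\le T\log(1+(e^m-1)/T)$. Apply Proposition 2.

*Proof of (8).* Let $Y_t=\sum_{k<t}(\xi_k\wedge\tau)\le S_t$ and $n_t=(b-Y_t)_+$. Both are $\mathscr G_t$-measurable. Split the error as

$$\epsilon_t\le(m-b)+(\epsilon_t\wedge n_t)+\big(\epsilon_t-(m-b+n_t)\big)_+.\tag{18}$$

For $\epsilon,y\ge0$ we have $(\epsilon-y)_+\le e^{-y}(e^\epsilon-1)$. Also $m-b+n_t\ge(m-S_t)_+$. By (17), the last terms in (18) have total online expectation at most $e^{-m}(M-1)\le1$.

For the middle term, Lemma 3 gives

$$\epsilon_t\wedge n_t\le1_{\{Y_t<b\}}\max\{n_t,\tau\}\frac{\epsilon_t\wedge\tau}\tau\le\frac{1_{\{Y_t<b\}}\max\{n_t,\tau\}}{\log\tau}\,\mathbb E^{\rm on}[Y_{t+1}-Y_t\mid\mathscr G_t].$$

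If $Y_t<b$ and $y\in[Y_t,Y_{t+1}]$, then $y<b+\tau$ and $n_t\le b+\tau-y$. So on every path,

$$\sum_t1_{\{Y_t<b\}}\max\{n_t,\tau\}(Y_{t+1}-Y_t)\le\int_0^{b+\tau}\max\{b+\tau-y,\tau\}\,dy=\frac{b^2}2+b\tau+\tau^2.$$

Summing the online expectations of (18) bounds $K$, and Proposition 2 gives (8).

*Upper bound in (9).* Let $A=T_*m-\frac12T_*^2\log m$, so that $A\ge T_*m/2$. If $T\le m/\log^2m$, then (7) gives $\beta\Delta\mathbb J\le d+Tm=d+(1+o(1))A$.

Otherwise, take $\tau=T_*$ and $b=T_*\log m$ in (8). Then $\log\tau=(1+o(1))\log m$ and $\tau=o(b)$, uniformly in $T$. Also $T(m-b)=T_*(m-b)$, since either $T=T_*$ or $b=m$. The bound becomes

$$d+1+T_*m-T_*^2\log m+(\tfrac12+o(1))T_*^2\log m=d+(1+o(1))A.$$

*Lower bound in (9).* Let $m$ be large and $n=T\wedge(\lfloor m/\log m\rfloor-1)$. We use a forest of two trees.

In the first tree, at the all-ones node of depth $t<n$, set

$$q(1|h)=\frac m{m+1},\qquad\epsilon(h)=a_t:=m-(t+1)\log m.$$

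This determines $p_t:=p(1|h)$, and $p_t\le me^{-a_t}$. At all other nodes, $p$ and $q$ are fair. Let $r=(p+q)/2$ as a law on leaves.

Partition the paths by the last of these $n$ nodes that they visit. The moment is then at most

$$\sum_{t<n}e^{a_t}\prod_{k<t}p_ke^{a_k}\le\sum_{t<n}e^{a_t}m^t=\frac nm\,e^m<e^m.$$

We have $\operatorname{kl}(x\|y)\ge x\log(1/y)-\log2$ and $(m/(m+1))^n\ge1-n/m$. The chain rule therefore gives

$$\mathbb D[q\|p]\ge\Big(1-\frac nm\Big)\sum_{t<n}\big(m-(t+2)\log m\big)-n\log2=(1-o(1))A.$$

The last step is uniform in $T$, because $n/m\le1/\log m$ and $n/T_*\to1$ uniformly. Both $\mathbb D[p\|r]$ and $\mathbb D[q\|r]$ are at most $\log2$. By (15), the gap of this tree is at least $\mathbb D[q\|p]-\log2$.

The second tree has a small weight $\delta$. Let $y=2(d-\log2)/\delta$. At its root $h$, set $p(0|h)=1/2$, $e^{\epsilon(h)}=\delta^{-1/2}$, and $r(0|h)=e^{-y}$. Elsewhere all three laws are fair. For small $\delta$, its information is at most $y/2$, its moment is $\delta^{-1/2}$, and its gap is at least $(\frac12-\sqrt\delta)\log(e^y-1)$.

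For small $\delta$, the forest thus has information at most $d$ and moment at most $e^m$. As $\delta\to0$, the lower limit of its gap is at least $d+\mathbb D[q\|p]-2\log2$. Lemma 2 completes the proof. ∎

### C. Theorem 3

*Upper bound in (10).* Fix $s>\gamma$. Let $w_T=f_s$, $w_t=\mathcal B_{\bar\epsilon_t}w_{t+1}$, and $W(s)=w_0(1)$. Each $w_t$ is finite and convex for $z>(1-s)_+\exp\sum_{k\ge t}\bar\epsilon_k$. This interval contains $L_t$, because $L_t\ge\exp(-\sum_{k<t}\bar\epsilon_k)$.

By (4), $\mathbb E^{\rm off}[w_{t+1}(L_{t+1})\mid\mathscr G_t]\le w_t(L_t)$. Thus $\mathbb E^{\rm off}[f_s(L_T)]\le W(s)$. Since $K\le\bar K<\infty$, (14) gives

$$\beta\Delta\mathbb J\le sD+W(s).\tag{19}$$

*Lower bound in (10).* From now on, consider only trees with $\epsilon(h)=\bar\epsilon_t$ at depth $t$. Unrolling the recursion selects one value $p(1|h)\in[0,1]$ at each node. By continuity these values may be restricted to $(0,1)$, so

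$$W(s)=\sup_{\text{trees}}\mathbb E_p[f_s(q/p)].\tag{20}$$

Let $G(d)$ be the supremum of the gap over forests with information at most $d$. It is nonnegative (take $r=p$), nondecreasing, and finite by (19). It is concave, because forests can be mixed. By Lemma 2, it suffices to show that $G\ge\Psi$. For $d=0$ this holds because $W(s)\to0$ as $s\to\infty$.

For $d>0$, let $s_0\ge0$ be a supergradient of $G$ at $d$. Then every tree satisfies

$$\sum_\omega\big((1-s_0)p(\omega)-q(\omega)\big)\log\frac{p(\omega)}{r(\omega)}=\text{gap}-s_0\mathbb D[p\|r]\le G(d)-s_0d.\tag{21}$$

Suppose $s_0<\gamma$. Taking every $p(1|h)$ close to one makes $q/p<1-s_0$ at the all-zeros leaf. Let $r$ tend to zero at that leaf while staying bounded below elsewhere. The left side of (21) then diverges, a contradiction. Hence $s_0\ge\gamma$.

Now take $s>s_0$. For any tree, $q/p\ge1-\gamma>1-s$, so $r=(q-(1-s)p)/s$ is a strictly positive law. For this $r$, (16) and (21) give $\mathbb E_p[f_s(q/p)]\le G(d)-s_0d$. By (20),

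$$\Psi(d)\le sd+W(s)\le G(d)+(s-s_0)d.$$

Letting $s\downarrow s_0$ proves (10).

*Closed forms.* By (20), the chain rule, and Proposition 1, $W(1)=\bar K$, and a tree with independent bits attains it. For $s=\gamma+\theta(1-\gamma)$, Lemma 1(b) with $a=1-\gamma$ gives $W(s)\le\bar K/\theta$. Lemma 1(c) then gives (11).

For $\gamma<s\le1$, monotonicity in $s$ gives $sd+W(s)\ge\gamma d+\bar K$. For $s\ge1$, take $p,q$ with $\mathbb D[q\|p]=\bar K$. By (15) and (19), every strictly positive $r$ satisfies

$$sd+W(s)\ge d+\bar K-\mathbb D[q\|r]+(s-1)\big(d-\mathbb D[p\|r]\big).$$

If $d\ge\bar K$, choose $r=q$. Here $\mathbb D[p\|q]\le\bar K$, by Proposition 1 with the two states exchanged. If $d\ge\log2$, choose $r=(p+q)/2$, for which both divergences are at most $\log2$. These choices give the two lower bounds. ∎

### D. Theorem 4

Write $\Lambda_t=e^{-g(U_t)}/\int e^{-g}\,d\,\mathcal U^\beta_t(X_t)$, where $|g|\le\beta\rho_t\lambda_t$. By Jensen's inequality, the denominator lies between $\int e^{\beta\rho_t\lambda_t}\,d\,\mathcal U^\beta_t(X_t)$ and its reciprocal. Hence $|\log\Lambda_t|\le\eta_t$. For the first choice of $K^{\rm off}$, it follows that

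$$K\le\log\mathbb E^{\rm on}[L_T]=\log\big(1+\mathbb E^{\rm off}[(L_T-1)^2]\big)\le K^{\rm off}.$$

For the second choice, suppose $K^{\rm off}<\infty$. Since $\kappa(\epsilon)/\epsilon\to1$ as $\epsilon\to\infty$, we have $M<\infty$. By (17), $B:=\sum_t\mathbb E^{\rm on}[\kappa(\epsilon_t)]$ is finite, and (13) gives $K\le B$. The Donsker–Varadhan inequality gives $cB\le K+(c-1)K^{\rm off}$. So again $K\le B\le K^{\rm off}$.

Fix $\theta\in(0,1]$. Apply Lemma 1(a) and (b) pointwise, with $z=\Lambda_t$, $i=I_t$, and $a=e^{-\eta_t}$:

$$-\Lambda_tI_t\le(e^{-I_t}-1)-(1-\theta)e^{-\eta_t}j(I_t)+f_1(\Lambda_t)/\theta.$$

Multiply by $L_t$, take offline expectations, and sum over $t$. The first term on the right contributes zero. In the second, use $L_t\ge e^{-\eta_0-\dots-\eta_{t-1}}$ and $j\ge0$. In the third, use (13). The result is

$$-\mathbb E^{\rm on}[I]\le-(1-\theta)(D-\Gamma)+K/\theta.$$

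By Proposition 2, $\beta\Delta\mathbb J\le\Gamma+\theta(D-\Gamma)+K^{\rm off}/\theta$. Lemma 1(c) gives (12). ∎
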